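\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\davg}{d_{\mathrm{avg}}}

\title{\Large Multi-copy statistical queries to a Haar-random unitary\\ and concentration beyond the birthday bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a bounded expectation value, obtained from $k$ calls to a Haar-random unitary $U$ of dimension $N=2^n$, can depend on $U$. The standard Lipschitz argument shows that it is subgaussian with variance parameter $O(k^2/N)$, which says nothing once $k\ge\sqrt N$. We improve this to $O(k/N)$ for parallel calls on arbitrary entangled inputs. We also obtain $O(k\ln^2(2k)/N)$ for adaptive, possibly controlled calls to $U$, with no access to $U^\dagger$. As a consequence, for constant average distance and tolerance $\tau$ below a small constant, learning $U$ from the $k$-copy statistical query oracle of Wadhwa and Doosti takes $\exp(\Theta(\tau^2N/k))$ queries, up to a factor $\mathrm{poly}(N)$. Adaptive calls within a query lower this exponent by at most a factor $O(\ln^2(2k))$, while calls to the inverse lower it to $\Theta(\tau^2N/k^2)$. Finally, we find, up to logarithms, how much classical advice is needed to recognize a Haar-random oracle with constant advantage from $k$ forward calls.
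\end{abstract}

\section{Introduction}

A statistical query learner sees only expectation values, each up to an adversarial error $\tau$~\cite{kearns}. This makes the model a natural one for experiments with systematic errors. Wadhwa and Doosti adapted it to quantum processes, and proved that learning a Haar-random unitary takes a number of queries doubly exponential in the number of qubits~\cite{wd1}. In a later paper~\cite{wd2} they defined a stronger oracle, $\mathsf{MQPStat}^k$, which applies $k$ copies of the process to an entangled input before a joint measurement. They used two copies to estimate depolarizing noise, and asked for further separations from the single-copy oracle. We ask how far extra copies can reduce the cost of learning.

Lower bounds in this model come from concentration of measure, since a query is useless when its value is nearly the same for almost all unitaries. The value of a $k$-call experiment is a $2k$-Lipschitz function of $U$, so its fluctuations are $O(k/\sqrt N)$. The same estimate is a basic tool in quantum pseudorandomness~\cite{kretschmer}.

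This Lipschitz constant has the right order even for parallel calls. Prepare $(|0\rangle^{\otimes k}+|1\rangle^{\otimes k})/\sqrt2$, apply $U^{\otimes k}$, and project onto the initial state. For $U=\mathrm{diag}(1,e^{i\theta},1,\dots,1)$ the success probability is $(1+\cos k\theta)/2$. However, this experiment works only because its designer already knows $U$ approximately. We show that, without the inverse, such sensitivity has almost no effect on the fluctuations under the Haar measure. Up to a logarithm, they are no larger than for $k$ independent single-call experiments.

\subsection{Our contributions}

\paragraph{Concentration for parallel calls:} The value of any experiment with $k$ parallel calls deviates from its mean by more than $\tau$ with probability at most $2\exp(-c\tau^2N/k)$. The input may be entangled across the copies and with a reference system. This is Theorem~\ref{thm:par}.

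\paragraph{Concentration for adaptive forward calls:} Our main technical result, Theorem~\ref{thm:fwd}, gives the tail bound $2\exp(-c\tau^2N/(k\ln^2(2k)))$ for every quantum algorithm making $k$ calls to $U$ or controlled-$U$. There is no limit on its memory or running time. The bound is nontrivial up to $k$ of order $N/\ln^2N$.

\paragraph{The cost of learning from multi-copy statistics:} In Theorem~\ref{thm:learn} we deduce query lower bounds and match them with non-adaptive learners; see Table~\ref{tab}. At constant error and small constant tolerance, $\mathrm{poly}(N)$ queries to $\mathsf{MQPStat}^k$ suffice if and only if $k=\Omega(N/\ln N)$. In the same regime and at $k=\lceil\sqrt N\rceil$, they suffice if the inverse is available, whereas forward calls require $\exp(\Omega(\sqrt N/\ln^2N))$ queries.

\paragraph{Classical advice:} An adversary holding $S$ bits about $U$ and making $k$ forward calls distinguishes $U$ from a fresh Haar-random unitary with advantage $O(\ln(2k)\sqrt{(S+1)k/N})$. For constant advantage this is tight up to logarithms (Corollary~\ref{cor:advice}).

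\subsection{Related work}

\paragraph{Multi-copy statistical queries:} Feldman and Ghazi~\cite{fg} studied classical $k$-wise queries. Nietner~\cite{nietner} introduced multi-copy queries for quantum states and proved lower bounds for random states. The map $\psi\mapsto\psi^{\otimes k}$ on pure states is $\sqrt k$-Lipschitz in trace distance, so the scaling $k/N$ for Haar-random states follows from L\'evy's lemma. That reasoning also covers unitaries queried on product inputs, but the example above shows that it fails on entangled inputs. Copy hierarchies for sample complexity~\cite{noller} and optimal tomography from ordinary queries~\cite{hkot} concern different access models.

\paragraph{Haar-random oracles and inverses:} To our knowledge, the best earlier concentration bound for general $k$-call experiments is the one used by Kretschmer~\cite{kretschmer}, which combines the hybrid argument with Lemma~\ref{lem:levy} below. The inverseless Haar oracle is studied in~\cite{abgl}. The path-recording simulation of Ma and Huang~\cite{mh} has error $O(k^2/N)$, so it too stops at the birthday bound. Tang and Wright~\cite{tw} proved that the quadratic speedups for amplitude amplification and estimation need inverses. Theorem~\ref{thm:fwd} is in the same spirit, but applies to every statistic of a Haar-random oracle.

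\paragraph{Techniques:} We use the interpolation argument of Maurey and Pisier~\cite{pisier}. Our smoothing kernel is the Poisson kernel of random scattering theory~\cite{brouwer}. Cancelling a signal by changing the purification is an idea from noisy metrology~\cite{fi,emd,dm}, where the noise is independent between calls. Here a single random matrix is shared by all calls. We control its memory with occupation numbers, in the spirit of compressed oracles~\cite{zhandry,mh}.

\subsection{Structure of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:oracles} collect tools and define the oracles. The two concentration theorems occupy Sections~\ref{sec:par} and~\ref{sec:fwd}. Sections~\ref{sec:learn} and~\ref{sec:advice} apply them to learning and to advice. Two random-matrix calculations are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N=2^n\ge2$, and $c,C$ denote positive absolute constants that may change between occurrences. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$. For a random variable we write $\|Y\|_p=(\E|Y|^p)^{1/p}$. If $\|Y\|_p\le\sigma\sqrt p$ for all $p\ge1$, then $\Prob[|Y|>\tau]\le2e^{-c\tau^2/\sigma^2}$~\cite{vershynin}. The geodesic distance on $U(N)$ is
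\[
\dist(U,U')=\min\{\|H\|_F: H=H^\dagger,\ U'=Ue^{iH}\}.
\]

\begin{definition}[Average distance]
For a channel $\mathcal E$ and a unitary $U$, let
\[
\davg(\mathcal E,U)=1-\E_\phi\,\langle\phi|U^\dagger\mathcal E(|\phi\rangle\langle\phi|)U|\phi\rangle,
\]
where $\phi$ is a Haar-random pure state.
\end{definition}

This quantity is at most the diamond distance~\cite[Lemma 1]{wd2}, so our lower bounds also apply to learning in diamond distance.

\subsection{Random unitaries}

\begin{lemma}[Lipschitz concentration, cf.~\cite{meckes}]\label{lem:levy}
If $g:U(M)\to\mathbb R$ is $L$-Lipschitz in Frobenius norm, then under the Haar measure $\|g-\E g\|_p\le CL\sqrt{p/M}$ for all $p\ge1$.
\end{lemma}

For smooth $g$, the gradient $\nabla g(U)$ is the Hermitian matrix with $\frac{d}{dt}g(Ue^{it\Lambda})|_{t=0}=\Tr(\nabla g(U)\Lambda)$ for all Hermitian $\Lambda$.

\begin{lemma}[Interpolation, after~\cite{pisier}]\label{lem:rot}
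Let $g$ be smooth, $U$ Haar-random, and $\Lambda$ a random Hermitian matrix independent of $U$. Then
\[
\|g(Ue^{i\Lambda})-g(U)\|_p\le\sup_{V\in U(N)}\|\Tr(\nabla g(V)\Lambda)\|_p .
\]
\end{lemma}
\begin{proof}
The difference equals $\int_0^1\Tr(\nabla g(Ue^{it\Lambda})\Lambda)\,dt$. For each $t$, the matrix $Ue^{it\Lambda}$ is independent of $\Lambda$. Apply Minkowski's inequality.
\end{proof}

\begin{lemma}[A logarithm with small trace]\label{lem:log}
A unitary with eigenphases $\theta_j\in(-\pi,\pi]$ can be written as $e^{i\Lambda}$ with $\Lambda$ Hermitian and
\[
|\Tr\Lambda|\le\pi,\qquad\|\Lambda\|_\op\le3\pi,\qquad\|\Lambda\|_F^2\le2\sum_j\theta_j^2+8\pi\Big|\sum_j\theta_j\Big|.
\]
\end{lemma}
\begin{proof}
Let $l$ be an integer nearest to $\sum_j\theta_j/2\pi$. Then $|l|\le|\sum_j\theta_j|/\pi$, which is at most the dimension. Subtract $2\pi\operatorname{sign}(l)$ from $|l|$ of the phases.
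\end{proof}

The next two estimates are standard, and we prove them in Appendix~\ref{app:rmt}.

\begin{lemma}[Spectra and orbits]\label{lem:rmt}
Let $W\in U(N)$ be Haar-random, with eigenvalues $z_1,\dots,z_N$.
\begin{enumerate}
\item[(a)] For bounded measurable $h\ge0$ on the unit circle, $\E\prod_jh(z_j)\le(\E_zh(z))^N$, where $z$ is uniform on the circle.
\item[(b)] For Hermitian $G,\Lambda$ with $\Tr\Lambda=0$, and for $p\ge1$,
\[
\|\Tr(GW\Lambda W^\dagger)\|_p\le\frac{C\|G\|_F}{N}\big(\sqrt p\,\|\Lambda\|_F+p\,\|\Lambda\|_\op\big).
\]
\end{enumerate}
\end{lemma}

\section{Statistical query oracles with several calls}\label{sec:oracles}

\begin{definition}[Experiments]
A \emph{forward $k$-call experiment} has a finite-dimensional workspace $(\mathbb C^N\otimes\mathcal K)\oplus\mathcal K'$, a unit vector $\psi_0$, unitaries $V_1,\dots,V_k$, and an observable $O$ with $\|O\|_\op\le1$. With $\widetilde U=(U\otimes I)\oplus I$, its final state and its \emph{value} are
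\[
\psi(U)=V_k\widetilde U\cdots V_1\widetilde U\psi_0,\qquad f(U)=\langle\psi(U),O\psi(U)\rangle .
\]
It is \emph{parallel} if $\psi(U)=(U^{\otimes k}\otimes I)\psi_0$. In a \emph{two-way} experiment, any of the calls may be to $U^\dagger$ instead of $U$.
\end{definition}

The summand $\mathcal K'$ accounts for controlled calls. Mixed inputs and intermediate measurements are covered by purification. Changing one call at a time gives, for all three kinds of experiment,
\begin{equation}\label{eq:hybrid}
|f(U)-f(U')|\le2k\|U-U'\|_\op .
\end{equation}

\begin{definition}[Oracles]
A statistical query of tolerance $\tau$ specifies a $k$-call experiment, and the oracle may return any number within $\tau$ of its value. We call the oracle parallel, forward or two-way according to the experiments it accepts. A learner must meet its guarantee against every valid oracle.
\end{definition}

The parallel oracle is $\mathsf{MQPStat}^k$ from~\cite{wd2} with a reference system added. Our parallel learner uses no reference, so our results hold for both versions.

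\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Oracle & Lipschitz lower bound & New lower bound & Upper bound\\
\hline
Parallel & $\tau^2N/k^2$ & $\tau^2N/k$ & $\tau^2N/k$\\
Forward & $\tau^2N/k^2$ & $\tau^2N/(k\ln^2(2k))$ & $\tau^2N/k$\\
Two-way & $\tau^2N/k^2$ & -- & $\tau^2N/k^2$\\
\hline
\end{tabular}
\caption{Logarithm of the number of queries needed to learn a Haar-random unitary, for constant average distance and $\tau$ below a small constant. Constant factors and additive terms $O(\ln N)$ are omitted.}
\label{tab}
\end{table}

\section{Concentration for parallel calls}\label{sec:par}

We begin with parallel experiments, where the argument is short and loses no logarithm.

\begin{theorem}[Parallel concentration]\label{thm:par}
Let $f$ be the value of a parallel $k$-call experiment and let $U$ be Haar-random. Then $\|f-\E f\|_p\le C\sqrt{pk/N}$ for all $p\ge1$. In particular, for all $\tau>0$,
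\[
\Prob[|f(U)-\E f|>\tau]\le2\exp(-c\tau^2N/k).
\]
\end{theorem}

We may assume $k\le N$, since $|f|\le1$. The plan is to show that $f$ is $O(\sqrt k)$-Lipschitz in a restricted set of directions, and that four steps in those directions reach the whole group.

Let $\Gamma$ be the sum of the $k$ single-register marginals of $\psi_0$, so that $\Tr\Gamma=k$. Split $\mathbb C^N$ into the spans of the top and bottom $N/2$ eigenvectors of $\Gamma$, with projectors $\Pi_+$ and $\Pi_-$. Then $\Pi_-\Gamma\Pi_-\preceq(2k/N)I$. Call a Hermitian matrix $\Lambda$ \emph{admissible} if $\Pi_+\Lambda\Pi_+=0$.

\begin{lemma}[Admissible derivatives]\label{lem:adm}
If $\Lambda$ is admissible, then $|\Tr(\nabla f(U)\Lambda)|\le8\sqrt k\,\|\Lambda\|_F$ for every $U$.
\end{lemma}
\begin{proof}
Write $\widehat B=\sum_{t=1}^kB_t$, where $B_t$ acts as $B$ on register $t$. The derivative is at most $2\|\widehat\Lambda\psi_0\|$ in absolute value. We have $\Lambda=B+B^\dagger$ for $B=\Pi_-\Lambda\Pi_++\frac12\Pi_-\Lambda\Pi_-$. This matrix satisfies $B=\Pi_-B$ and $\|B\|_F\le\|\Lambda\|_F$. By Cauchy--Schwarz,
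\[
\|\widehat B^\dagger\psi_0\|^2\le k\Tr(BB^\dagger\Gamma)\le\frac{2k^2}N\|B\|_F^2\le2k\|B\|_F^2 .
\]
Since $[\widehat B^\dagger,\widehat B]=\sum_t[B^\dagger,B]_t$, we also have
\[
\|\widehat B\psi_0\|^2=\|\widehat B^\dagger\psi_0\|^2+\Tr([B^\dagger,B]\Gamma)\le3k\|B\|_F^2 .
\]
The lemma follows from $2(\sqrt2+\sqrt3)\le8$.
\end{proof}

\begin{lemma}[Four steps suffice]\label{lem:four}
Every $X\in U(N)$ equals $e^{i\Lambda_1}\cdots e^{i\Lambda_4}$ for admissible $\Lambda_j$ with $\|\Lambda_j\|_\op\le3\pi$ and $|\Tr\Lambda_j|\le\pi$.
\end{lemma}
\begin{proof}
The cosine--sine decomposition gives $X=e^{i\Lambda_1}(A\oplus B)$, where $A,B$ are unitary and $\Lambda_1$ is block off-diagonal with norm at most $\pi/2$. For a unitary $T$, let
\[
S(T)=\begin{pmatrix}0&T\\-T^\dagger&0\end{pmatrix}.
\]
This matrix is anti-Hermitian and squares to $-I$, so $S(T)=\exp(\frac\pi2S(T))$. Moreover $A\oplus B=S(-A)\,S(I)\,(I\oplus AB)$. For the last factor, apply Lemma~\ref{lem:log} to $AB$.
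\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Fix $X$ and its decomposition from Lemma~\ref{lem:four}. Let $R=I\oplus R'$, with $R'$ Haar-random in $U(N/2)$ and independent of $U$. Each $R\Lambda_jR^\dagger$ is admissible.

For a fixed Hermitian $G$, the function $R'\mapsto\Tr(GR\Lambda_jR^\dagger)$ is $6\pi\|G\|_F$-Lipschitz. Its mean is $2\Tr(G\Pi_-)\Tr(\Lambda_j)/N$, which has absolute value at most $C\|G\|_F/\sqrt N$. By Lemma~\ref{lem:levy}, its $L^p$ norm is at most $C\|G\|_F\sqrt{p/N}$.

Now move from $U$ to $URXR^\dagger$ through the four factors $e^{iR\Lambda_jR^\dagger}$. Each intermediate point is Haar-random and independent of $R$, so Lemma~\ref{lem:rot} applies to each step. Only the orthogonal projection $G$ of the gradient onto the admissible matrices contributes, and $\|G\|_F\le8\sqrt k$ by Lemma~\ref{lem:adm}. Hence
\[
\|f(URXR^\dagger)-f(U)\|_p\le C\sqrt{pk/N}.
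\]
Averaging over Haar-random $X$ turns the first term into $\E f$, and Minkowski's inequality finishes the proof.
\end{proof}

\section{Concentration for adaptive forward calls}\label{sec:fwd}

In an adaptive experiment the heavily queried directions depend on $U$, so no fixed splitting of $\mathbb C^N$ is available. Nearly the same bound nevertheless holds.

\begin{theorem}[Forward concentration]\label{thm:fwd}
Let $f$ be the value of a forward $k$-call experiment and let $U$ be Haar-random. Then $\|f-\E f\|_p\le C\ln(2k)\sqrt{pk/N}$ for all $p\ge1$. In particular, for all $\tau>0$,
\[
\Prob[|f(U)-\E f|>\tau]\le2\exp\left(-\frac{c\tau^2N}{k\ln^2(2k)}\right).
\]
\end{theorem}

We smooth $f$ by multiplying $U$ by a random unitary of strength $\gamma$. We show that the smoothed function is $O(\sqrt{k/\gamma})$-Lipschitz up to a small additive error. A second smoothing of comparable strength changes a $1$-Lipschitz function by about $\sqrt{\gamma/N}$. Each dyadic scale between $1/k$ and $1$ therefore contributes about $\sqrt{k/N}$.

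\subsection{Smoothing by a feedback loop}

For $\gamma\in(0,1]$, put
\[
r=1-\gamma,\qquad s=\sqrt{1-r^2}\ge\sqrt\gamma,\qquad m(z)=\frac{r+z}{1+rz}.
\]
The map $m$ preserves the unit circle. Define $P_\gamma g(U)=\E_W\,g(Um(W))$ for Haar-random $W$. This operator preserves means, and $P_1g=\E g$.

Fix $U$ and run the experiment with the oracle $Um(W)$. We regard all its states as vector-valued functions of $W$, with inner products and norms averaged over $W$. The final state is $\Psi_U(W)=\psi(Um(W))$. Let $u_t$ be the component of the state in $\mathbb C^N\otimes\mathcal K$ just before call $t$, and set
\[
v_t=m(W)u_t,\qquad x_t=s(I+rW)^{-1}u_t,\qquad y_t=Wx_t .
\]
The call replaces $u_t$ by $Uv_t$. Direct substitution gives
\begin{equation}\label{eq:loop}
\begin{pmatrix}v_t\\x_t\end{pmatrix}=\begin{pmatrix}r&s\\s&-r\end{pmatrix}\begin{pmatrix}u_t\\y_t\end{pmatrix}.
\end{equation}
Thus $m(W)$ is a beam splitter with one output fed back through $W$. For a unit vector $a\in\mathbb C^N$, write $y_{t,a}=(\langle a|\otimes I)y_t$, and similarly for other vectors. The following quantity measures how much weight can leave $W$ in one fixed direction:
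\[
\beta(U)=\min\Big\{1,\ \max_a\sum_{t=1}^k\|y_{t,a}\|^2\Big\}.
\]

\begin{lemma}[Smoothed values are almost Lipschitz]\label{lem:lip}
For all $U,U'\in U(N)$,
\[
|P_\gamma f(U)-P_\gamma f(U')|\le3\sqrt{k/\gamma}\,\dist(U,U')+3\sqrt{\beta(U)}+3\sqrt{\beta(U')}.
\]
\end{lemma}
\begin{proof}
Let $\beta$ be the larger of $\beta(U)$ and $\beta(U')$. We may assume $\beta<1$, since the left side is at most $2$. Write $U'=Ue^{iH}$ with $\|H\|_F=\dist(U,U')$, and put
\[
E=e^{iH},\qquad G=e^{-i(r^2/s^2)H},\qquad T=e^{i(s^2-r^4/s^2)H}.
\]
Run a second copy of the experiment with the oracle $U'm(W')$, where $W'=T^\dagger WG$ is again Haar-random. Mark its vectors with primes, and call the two final states $\Psi$ and $\Psi'$.

The two runs start with overlap $1$, and call $t$ changes the overlap by $\Delta_t=\langle v_t,Ev_t'\rangle-\langle u_t,u_t'\rangle$. Since $W$ is unitary, $\langle x_t,Gx_t'\rangle-\langle y_t,Ty_t'\rangle=0$. Adding this to $\Delta_t$ and using \eqref{eq:loop} gives
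\[
\Delta_t=\left\langle\begin{pmatrix}u_t\\y_t\end{pmatrix},\begin{pmatrix}r^2E+s^2G-I&rs(E-G)\\rs(E-G)&s^2E+r^2G-T\end{pmatrix}\begin{pmatrix}u_t'\\y_t'\end{pmatrix}\right\rangle .
\]
Work in an eigenbasis $\{a\}$ of $H$, with eigenvalues $h_a$, and let $\eta_a=|h_a|/s$. The phases of $E$ and $G$ at $a$ differ by $h_a/s^2$. Hence the off-diagonal blocks have modulus at most $\eta_a$ at $a$. For $q\in[0,1]$, Taylor's theorem gives
\[
\big|qe^{i\theta}+(1-q)e^{i\theta'}-e^{i(q\theta+(1-q)\theta')}\big|\le\tfrac12q(1-q)(\theta-\theta')^2 .
\]
By our choice of $G$ and $T$, both diagonal blocks therefore have modulus at most $\eta_a^2/2$ at $a$.

Let $\eta^2=\sum_a\eta_a^2$. Both runs satisfy $\sum_{t,a}\|u_{t,a}\|^2\le k$, and $\sum_t\|y_{t,a}\|^2\le\beta$ for each $a$. Cauchy--Schwarz then yields
\[
\sum_t|\Delta_t|\le\tfrac12\eta^2(k+\beta)+2\eta\sqrt{k\beta}\le(\eta\sqrt k+\sqrt\beta)^2 .
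\]
So $\|\Psi-\Psi'\|\le\sqrt2(\eta\sqrt k+\sqrt\beta)$. The two smoothed values differ by at most $2\|\Psi-\Psi'\|$, and $\eta\le\dist(U,U')/\sqrt\gamma$.
\end{proof}

\subsection{Forward calls cannot aim their output}

To make $W$ output a prescribed vector $a$, one has to feed it $W^\dagger a$. The next lemma expresses the fact that forward experiments are unable to do this. It is the step that relies on the absence of inverse calls.

\begin{lemma}[Delocalization]\label{lem:beta}
Suppose $k\le N/(20\ln N)$ and $\gamma\ge1/(2k)$. Then $\|\beta(U)\|_p\le Cpk/N$ for Haar-random $U$ and all $p\ge1$.
\end{lemma}

All the vectors defined above are power series in the entries of $W$, with no complex conjugates, and their homogeneous parts decay geometrically in norm. They thus belong to the Hardy space $\mathcal H$, the closure in $L^2(U(N))$ of the polynomials in these entries. Operators on $\mathcal H$ act componentwise on vector-valued functions, and we abbreviate $\langle B\rangle_x=\langle x,Bx\rangle$.

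Fix a unit vector $a$, and write $W$ in an orthonormal basis that contains it. Let $D$ multiply a monomial by its total degree, and let $D_a$ multiply it by its degree in row $a$. The operator $D$ does not depend on the basis. The joint eigenspaces of $D$ and $D_a$ are orthogonal, because the Haar measure is invariant under multiplying rows by phases. Clearly $0\preceq D_a\preceq D$.

\begin{lemma}[One pass through $W$]\label{lem:pass}
Let $x$ be a $\mathbb C^N\otimes\mathcal K$-valued polynomial with $Dx=dx$ and $D_ax=\nu x$, where $d<N$. Then
\[
\|(Wx)_a\|^2\le\frac{\nu+1}{N-d}\,\|x\|^2 .
\]
\end{lemma}
\begin{proof}
By summing over a basis of $\mathcal K$, we may take $\mathcal K=\mathbb C$. Write $\partial_{ej}=\partial/\partial W_{ej}$ and $L_{be}=\sum_jW_{bj}\partial_{ej}$. The operators $L_{be}$ generate left translations, which are unitary on $L^2(U(N))$, so $L_{be}^\dagger=L_{eb}$. Note that $L_{aa}=D_a$.

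On $\mathbb C^N$-valued homogeneous polynomials of degree $d+1$, define the self-adjoint operator
\[
(Ky)_b=\sum_eL_{be}\,y_e .
\]
We claim that $K\succeq0$. Consider for a moment the Gaussian (Fock) inner product on polynomials, in which multiplication by $W_{bj}$ is adjoint to $\partial_{bj}$. There the quadratic form of $K$ equals $\sum_j\|\sum_e\partial_{ej}y_e\|^2\ge0$. So all eigenvalues of $K$ are nonnegative, which proves the claim.

The product rule gives
\[
K(Wx)=W(N+J)x,\qquad\text{where}\quad(Jx)_j=\sum_{e,i}W_{ei}\,\partial_{ej}x_i .
\]
Multiplication by $W$ is an isometry, so $J$ is self-adjoint on the homogeneous polynomials of degree $d$. It sends a monomial times a basis vector to a sum of $d$ such terms. Its eigenvalues therefore have modulus at most $d$, and $N+J\succeq N-d$.

Put $y=Wx$ and $w=W(N+J)^{-1}x$, so that $Kw=y$. Let $y^*=y_a|a\rangle$. Since $D_ay_a=(\nu+1)y_a$, the Cauchy--Schwarz inequality for the form $K$ gives
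\[
\|y_a\|^4=|\langle y^*,Kw\rangle|^2\le\langle K\rangle_{y^*}\langle K\rangle_w=(\nu+1)\|y_a\|^2\,\langle(N+J)^{-1}\rangle_x .
\]
The last factor is at most $\|x\|^2/(N-d)$.
\end{proof}

The loop may use $W$ many times in a single call, so the degree of $\Psi_U$ is unbounded. For typical $U$, however, it has an exponential tail on the scale $k$. The proof of the following statement is in Appendix~\ref{app:degree}.

\begin{lemma}[Degree of the final state]\label{lem:degree}
Suppose $k\le N/18$ and $\gamma\ge1/(2k)$. Let $\rho=1+1/(4k)$ and $Z(U)=\langle\rho^{2D}\rangle_{\Psi_U}$. Then $\E_UZ(U)\le e^4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
We use the bounded operator
\[
A=(1+D_a)(N+1-D)_+
\]
as a potential. We first show that $\langle A\rangle_{Wx}\le\langle A\rangle_x$ for every $x$ with components in $\mathcal H$.

Decompose $x$ into joint eigenvectors of $(D,D_a)$. If $x$ has eigenvalues $(d,\nu)$, then $Wx$ is a joint eigenvector of $D$ and $D_a-|a\rangle\langle a|$, with eigenvalues $(d+1,\nu)$. Both of these operators commute with $A$. So there are no cross terms, and it suffices to treat one eigenvector. If $d\ge N$, then $\langle A\rangle_{Wx}=0$. If $d<N$, Lemma~\ref{lem:pass} gives
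\[
\langle A\rangle_{Wx}=(N-d)\big((1+\nu)\|x\|^2+\|(Wx)_a\|^2\big)\le(N-d+1)(1+\nu)\|x\|^2=\langle A\rangle_x .
\]
The same decomposition shows that $\langle D_a\rangle_{y_t}=\langle D_a\rangle_{x_t}+\|y_{t,a}\|^2$.

The matrix in \eqref{eq:loop} is orthogonal. Hence, for $B\in\{A,D_a\}$,
\[
\langle B\rangle_{v_t}-\langle B\rangle_{u_t}=\langle B\rangle_{y_t}-\langle B\rangle_{x_t}.
\]
Unitaries that do not depend on $W$ leave $\langle B\rangle$ unchanged. The initial state is constant in $W$, so it has $\langle A\rangle=N+1$ and $\langle D_a\rangle=0$. In the final state $\Psi_U$ we therefore have
\[
\langle A\rangle\le N+1,\qquad\langle D_a\rangle=\sum_t\|y_{t,a}\|^2 .
\]
The first relation implies $\langle D_a(N+1-D)_+\rangle\le\langle D\rangle$. Splitting according to whether $D\le N/2$, we obtain
\begin{equation}\label{eq:deloc}
\sum_t\|y_{t,a}\|^2\le\frac2N\langle D\rangle+\langle D\,\mathbf 1_{D>N/2}\rangle .
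\end{equation}
The right side does not depend on $a$.

Let $\mu=2\ln\rho\ge2/(5k)$, so that $\mu N\ge8\ln N$. Jensen's inequality gives $\langle D\rangle\le(\ln Z)/\mu$. If $\ln Z\le\mu N/4$, the last term of \eqref{eq:deloc} is at most $Z\cdot\frac N2e^{-\mu N/2}\le1/N$. If $\ln Z>\mu N/4$, then $\beta\le1\le4\ln Z/(\mu N)$. In both cases
\[
\beta(U)\le\frac{10k\ln Z(U)+1}{N}.
\]
Finally, $Z\ge1$, and $\Prob[\ln Z>x]\le e^{4-x}$ by Lemma~\ref{lem:degree}. Thus $\|\ln Z\|_p\le Cp$.
\end{proof}

\subsection{Summing over scales}

\begin{lemma}[One scale]\label{lem:scale}
Let $g$ and $b\ge0$ be continuous functions on $U(N)$ such that, for all $U,U'$ and real $\alpha$,
\[
|g(U)-g(U')|\le L\dist(U,U')+b(U)+b(U'),\qquad|g(e^{i\alpha}U)-g(U)|\le2k|\alpha| .
\]
Then, for $1\le p\le2\gamma N$,
\[
\|g-P_\gamma g\|_p\le CL\sqrt{p\gamma/N}+2\|b\|_p+2\pi k/N .
\]
\end{lemma}
\begin{proof}
For $z$ uniform on the circle, $\theta=\arg m(z)$ has a symmetric law, and $\E\cos\theta=m(0)=1-\gamma$. Hence $\E\theta^2\le C\gamma$ and $\E e^{\theta^2\pm\theta}\le1+C\gamma$. Let $\theta_j$ be the eigenphases of $m(W)$, and let $\Xi=\sum_j\theta_j^2+|\sum_j\theta_j|$. Lemma~\ref{lem:rmt}(a) gives $\E e^\Xi\le2e^{C\gamma N}$, so
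\[
\|\Xi\|_p\le C(\gamma N+p)\le C\gamma N .
\]
Given its spectrum, $m(W)$ is a Haar-random conjugate of a diagonal matrix. Apply Lemma~\ref{lem:log} to that matrix and split off the trace. This writes $m(W)=e^{i\alpha}e^{i\Lambda}$ with $|\alpha|\le\pi/N$, where $\Lambda$ is a Haar-random conjugate of a traceless matrix, $\|\Lambda\|_\op\le4\pi$ and $\|\Lambda\|_F^2\le C\Xi$. By Lemma~\ref{lem:rmt}(b), every fixed Hermitian $G$ satisfies
\begin{equation}\label{eq:lin}
\|\Tr(G\Lambda)\|_p\le\frac{C\|G\|_F}N\big(\sqrt{p\gamma N}+p\big)\le C\|G\|_F\sqrt{p\gamma/N}.
\end{equation}

The function $\tilde g(U)=\inf_{U'}\{g(U')+b(U')+L\dist(U,U')\}$ is $L$-Lipschitz and satisfies $|\tilde g-g|\le b$. By convolution, it is a uniform limit of smooth $L$-Lipschitz functions. Lemma~\ref{lem:rot} and \eqref{eq:lin} therefore give
\[
\|\tilde g(Ue^{i\Lambda})-\tilde g(U)\|_p\le CL\sqrt{p\gamma/N}.
\]
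Both $U$ and $Ue^{i\Lambda}$ are Haar-random, so replacing $\tilde g$ by $g$ costs at most $2\|b\|_p$. Restoring the phase $e^{i\alpha}$ costs at most $2\pi k/N$. This bounds $\|g(Um(W))-g(U)\|_p$, and averaging over $W$ can only decrease the norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwd}]
If $k>N/(20\ln N)$, then $k\ln^2(2k)\ge cN$ and the claim follows from $|f|\le1$. It follows in the same way if $p>N/k$. Assume that neither holds.

Let $\ell=\lceil\log_2k\rceil$ and $\gamma_j=2^{-j}$ for $0\le j\le\ell$. Then $\gamma_j\ge1/(2k)$, so $p\le2\gamma_jN$. Set $g_\ell=f$ and $g_{j-1}=P_{\gamma_j}g_j$. Since $\gamma_0=1$, we have $g_{-1}=\E f$, and so
\[
f-\E f=\sum_{j=0}^\ell(g_j-P_{\gamma_j}g_j).
\]
We show that each term has $L^p$ norm at most $C\sqrt{pk/N}$. In each use of Lemma~\ref{lem:scale}, the condition on global phases follows from \eqref{eq:hybrid}.

For $j=\ell$, apply Lemma~\ref{lem:scale} with $L=2k$ and $b=0$, and use $\gamma_\ell\le1/k$.

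For $j<\ell$, the function $g_{j+1}$ is an average of functions $h(U)=f(UX)$ with $X$ a fixed unitary. Each such $h$ is the value of a forward $k$-call experiment. By Lemmas~\ref{lem:lip} and~\ref{lem:beta}, the function $P_{\gamma_{j+1}}h$ satisfies the hypotheses of Lemma~\ref{lem:scale} with $L=3\sqrt{2k/\gamma_j}$ and $\|b\|_p\le C\sqrt{pk/N}$. Hence
\[
\|(I-P_{\gamma_j})P_{\gamma_{j+1}}h\|_p\le C\sqrt{pk/N}.
\]
Averaging over $h$ gives the same bound for $g_j-P_{\gamma_j}g_j$. There are $\ell+1\le C\ln(2k)$ terms in total.
\end{proof}

\section{Learning Haar-random unitaries from statistics}\label{sec:learn}

We turn to query complexity. A learner succeeds if it outputs a channel $\mathcal E$ with $\davg(\mathcal E,U)\le\epsilon$. For the parallel, forward and two-way $k$-call oracles, let $Q_{\mathrm{par}}$, $Q_{\mathrm{fwd}}$ and $Q_{\mathrm{two}}$ be the least number of queries of tolerance $\tau$ that gives success probability $2/3$. The probability is over Haar-random $U$ and the learner's coins. Queries may be chosen adaptively, and running time is not counted.

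\begin{theorem}[Query complexity]\label{thm:learn}
For all $k\ge1$, $0<\epsilon\le1-6/N$ and $0<\tau\le c\sqrt\epsilon$,
\begin{align*}
\tfrac14\exp\Big(\frac{c\tau^2N}{k}\Big)&\le Q_{\mathrm{par}}\le CN^5\exp\Big(\frac{C\tau^2N}{\epsilon k}\Big),\\
\tfrac14\exp\Big(\frac{c\tau^2N}{k\ln^2(2k)}\Big)&\le Q_{\mathrm{fwd}}\le Q_{\mathrm{par}},\\
\tfrac14\exp\Big(\frac{c\tau^2N}{k^2}\Big)&\le Q_{\mathrm{two}}\le CN^5\exp\Big(\frac{C\tau^2N}{\epsilon k^2}\Big).
\end{align*}
The two explicit upper bounds are attained by deterministic, non-adaptive learners that succeed for every $U$.
\end{theorem}

The learners need a family of observables that separates pure states, and a way to amplify small differences between expectation values.

\begin{lemma}[A separating family]\label{lem:family}
For $1\le x\le\sqrt N$, there is a set $\mathcal B$ of at most $CN^2e^{x^2}$ Hermitian matrices of operator norm at most $1/2$ such that, for all unit vectors $\phi,\phi'$,
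\[
\max_{B\in\mathcal B}\big|\langle\phi|B|\phi\rangle-\langle\phi'|B|\phi'\rangle\big|\ge\frac{cx}{\sqrt N}\sqrt{1-|\langle\phi|\phi'\rangle|^2}.
\]
\end{lemma}
\begin{proof}
The difference of the two projectors equals $\sqrt{2(1-|\langle\phi|\phi'\rangle|^2)}\,X$, where $X$ is Hermitian, has rank at most two, and $\|X\|_F=1$.

Let $G$ be a standard Gaussian vector in the real space of Hermitian matrices. Then $\E\|G\|_\op\le C_0\sqrt N$ for an absolute constant $C_0$~\cite{vershynin}. Write $G=gX+G^\perp$, where $g=\Tr(GX)$ is standard normal and independent of $G^\perp$. Jensen's inequality gives $\E\|G^\perp\|_\op\le C_0\sqrt N$. Put $C_1=2C_0+2$. With probability at least $\frac12\Prob[x\le g\le x+1]\ge ce^{-x^2}$, we then have
\[
\Tr(GX)\ge x\qquad\text{and}\qquad\|G\|_\op\le C_1\sqrt N .
\]
The possible matrices $X$ have a net of trace-norm radius $1/(2C_1\sqrt N)$ and size $e^{O(N\ln N)}$. By a union bound, some choice of $CN^2e^{x^2}$ samples contains such a $G$ for every point of the net. Keep the samples of norm at most $C_1\sqrt N$. For every $X$, one of them satisfies $\Tr(GX)\ge x-\frac12\ge x/2$. Divide them all by $2C_1\sqrt N$.
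\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Fix a unit vector $\phi$ and a Hermitian $B$ with $\|B\|_\op\le1/2$, and let $y(U)=\langle\phi|U^\dagger BU|\phi\rangle$. Let $\tau\le c$. There are at most $2k$ parallel $k$-call experiments such that, if $U$ and $U'$ have values within $2\tau$ on all of them, then $|y(U)-y(U')|\le C\tau/\sqrt k$. With two-way experiments the bound improves to $C\tau/k$.
\end{lemma}
\begin{proof}
We use the following fact, which holds by induction on $j$. If $|\Delta|<\pi$, and $j\Delta$ is within $\delta<2\pi/3$ of $2\pi\mathbb Z$ for all $j\le j_0$, then $|\Delta|\le\delta/j_0$.

In the parallel case, let $\alpha=1/\sqrt k$ and use the input $\phi^{\otimes k}$. For each $j\le k$, take as observables the real and imaginary parts of the contraction $(\cos\alpha\,I+i\sin\alpha\,B)^{\otimes j}$, acting on the first $j$ registers. Its expectation is $(\cos\alpha+iy\sin\alpha)^j$. This number has modulus at least $\cos^k\alpha\ge1/2$ and argument $j\theta$, where $\theta=\arctan(y\tan\alpha)$. The fact above gives $|\theta-\theta'|\le C\tau/k$. Since $d\theta/dy\ge\alpha/2$ for $|y|\le1/2$, the first bound follows.

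In the two-way case we use amplitude estimation~\cite{bhmt}. Write $y=\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$, and set
\[
\chi=U\phi\otimes|0\rangle,\qquad R_\chi=2|\chi\rangle\langle\chi|-I,\qquad R_B=B\otimes\sigma_z+\sqrt{I-B^2}\otimes\sigma_x .
\]
Both operators are reflections, and $\langle\chi|R_B(R_\chi R_B)^{j-1}|\chi\rangle=\cos j\theta$. A Hadamard test has this value and uses $2j-1$ calls, so we can query it for all $j\le\lceil k/2\rceil$. The identity
\[
\sin j\theta=\frac{\cos((j-1)\theta)-\cos\theta\cos j\theta}{\sin\theta}
\]
then shows that $|e^{ij\theta}-e^{ij\theta'}|\le C\tau$ for these $j$. Hence $|y-y'|\le|\theta-\theta'|\le C\tau/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{Lower bounds.} We follow the usual reduction~\cite{nietner,wd1}. Let the oracle return $\E f$ whenever this is a valid answer, and $f(U)$ otherwise. Fix the learner's coins, and consider the run in which every answer is $\E f$. Its $Q$ queries and its output $\mathcal E$ do not depend on $U$.

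Suppose each query deviates from its mean by more than $\tau$ with probability at most $2e^{-\kappa}$. Then the true run differs from this one with probability at most $2Qe^{-\kappa}$. Also $\E_U[1-\davg(\mathcal E,U)]=1/N$. By Markov's inequality, $\mathcal E$ is successful with probability at most $1/(N(1-\epsilon))\le1/6$. Therefore $2/3\le2Qe^{-\kappa}+1/6$, that is, $Q\ge e^\kappa/4$. The three values of $\kappa$ come from Theorem~\ref{thm:par}, from Theorem~\ref{thm:fwd}, and from Lemma~\ref{lem:levy} with \eqref{eq:hybrid}.

\emph{Upper bounds.} We may assume $k\le N$, because at $k=N$ the exponential factors are already bounded. Let $K=\sqrt k$ in the parallel case and $K=k$ in the two-way case. Take $\mathcal B$ from Lemma~\ref{lem:family} with
\[
x=\max\big\{1,\ C\tau\sqrt N/(K\sqrt\epsilon)\big\}.
\]
The assumption $\tau\le c\sqrt\epsilon$ ensures $x\le\sqrt N$. Let $\mathcal S$ consist of the $N(N+1)$ vectors in a complete set of mutually unbiased bases, which is a state $2$-design~\cite{kr}.

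The learner makes the queries of Lemma~\ref{lem:amp} for all $\phi\in\mathcal S$ and $B\in\mathcal B$. It outputs any unitary $U'$ whose values are within $\tau$ of all the answers; $U$ itself is one. This takes at most $CN^5e^{x^2}$ queries. For each $\phi\in\mathcal S$, the two lemmas give
\[
\frac{cx}{\sqrt N}\sqrt{1-|\langle\phi|U^\dagger U'|\phi\rangle|^2}\le\frac{C\tau}K .
\]
By the choice of $x$, the infidelity on $\phi$ is at most $\epsilon$. Its average over the $2$-design is the average distance between $U'$ and $U$. Finally, $Q_{\mathrm{fwd}}\le Q_{\mathrm{par}}$ because parallel experiments are forward experiments.
\end{proof}

The learners also show that our tail bounds cannot be improved much. Take $\epsilon=1/2$, $N\ge16$ and $\tau\le c$. When all the Haar means are valid answers, the learner's output on those answers must be correct. That output is a fixed channel, so by Markov's inequality
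\begin{equation}\label{eq:cover}
\Prob_U\big[\,|f(U)-\E f|>\tau\text{ for some query $f$ of the learner}\,\big]\ge1-2/N .
\end{equation}
Hence some parallel experiment has tail probability at least $cN^{-5}\exp(-C\tau^2N/k)$. When $\tau\le c$ and $\tau^2N/k\ge\ln N$, the exponent in Theorem~\ref{thm:par} is thus optimal up to a constant, and the one in Theorem~\ref{thm:fwd} is optimal up to $O(\ln^2(2k))$. The same reasoning shows that Theorem~\ref{thm:fwd} fails for two-way experiments.

\section{Classical advice about a Haar-random oracle}\label{sec:advice}

Our last application concerns pseudorandomness in the presence of preprocessing. A computationally unbounded adversary is shown a Haar-random $U$ and stores $S$ classical bits. It then makes $k$ calls to an oracle, which is either $U$ or an independent Haar-random unitary. Its advantage is the difference between its acceptance probabilities in the two cases.

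\begin{corollary}[Advice versus calls]\label{cor:advice}
With forward calls, the advantage is at most $C\ln(2k)\sqrt{(S+1)k/N}$. With parallel calls, the factor $\ln(2k)$ can be dropped. Conversely, for $N\ge16$, a positive constant advantage is achievable with $S=O(N/k+\ln N)$ using parallel calls, and with $S=O(N/k^2+\ln N)$ using two-way calls.
\end{corollary}
\begin{proof}
Let $f_w(U)$ be the acceptance probability on advice $w$ and oracle $U$. The advantage is at most
\[
\E\max_w|f_w-\E f_w|\le2^{S/p}\max_w\|f_w-\E f_w\|_p .
\]
Take $p=S+1$ in Theorem~\ref{thm:fwd} or Theorem~\ref{thm:par}.

For the converse, fix a small constant $\tau$. The advice names the learner's query $f$ that deviates most from its mean, together with the sign of the deviation. The adversary runs this experiment and accepts with probability $(1\pm f)/2$, according to that sign. By \eqref{eq:cover}, its advantage is at least $(1-2/N)\tau/2$. Theorem~\ref{thm:learn} bounds the length of the advice.
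\end{proof}

\section{Outlook}

For Haar-random unitaries, constant average distance and small tolerance, allowing $k$ copies per query divides the exponent of the query complexity by $\Theta(k)$. Product inputs already achieve this. Entangled inputs improve the exponent by at most a constant factor, and adaptive forward calls by at most $O(\ln^2(2k))$. Inverse calls divide it by a further factor of $k$.

Three questions remain. First, we do not know whether the logarithms in Theorem~\ref{thm:fwd} are necessary. Second, our lower bounds hold in diamond distance, but our learners only guarantee average distance, so the exponent for diamond distance is open. Third, calls to the transpose $U^{\mathsf T}$ are also holomorphic in $U$, but the cancellation in Lemma~\ref{lem:lip} does not cover experiments that use both $U$ and $U^{\mathsf T}$. It would be interesting to know which of the two scalings they follow.

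\appendix

\section{Spectra and orbits of Haar-random unitaries}\label{app:rmt}

\begin{proof}[Proof of Lemma~\ref{lem:rmt}]
(a) By Heine's identity, $\E\prod_jh(z_j)$ is the determinant of the $N\times N$ Toeplitz matrix of Fourier coefficients of $h$. This matrix is positive semidefinite, and its diagonal entries equal $\E_zh(z)$. Apply Hadamard's inequality.

(b) We may take $G$ and $\Lambda$ diagonal, with entries $g_i$ and $\lambda_j$. Let $Y$ have independent standard complex Gaussian entries. In its polar decomposition $Y=WA$, the factor $W$ is Haar-random and independent of $A$, and the law of $A$ is invariant under conjugation. By Schur's lemma, $\E[A\Lambda A]=\kappa\Lambda$ for all traceless $\Lambda$. Taking the trace of this map gives
\[
\kappa=\frac{\E(\Tr A)^2-\E\Tr(A^2)/N}{N^2-1}.
\]
We have $\E\Tr(A^2)=N^2$ and $\E\Tr(A^4)=2N^3$, so H\"older's inequality gives $(\E\Tr A)^2\ge N^3/2$. Hence $\kappa\ge N/4$. Conditional Jensen's inequality and $\Tr\Lambda=0$ now yield
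\[
\kappa\,\|\Tr(GW\Lambda W^\dagger)\|_p\le\|\Tr(GY\Lambda Y^\dagger)\|_p=\Big\|\sum_{i,j}g_i\lambda_j(|Y_{ij}|^2-1)\Big\|_p .
\]
The variables $|Y_{ij}|^2$ are independent exponentials. By Bernstein's inequality~\cite{vershynin}, the right side is at most $C(\sqrt p\,\|G\|_F\|\Lambda\|_F+p\,\|G\|_\op\|\Lambda\|_\op)$.
\end{proof}

\section{Bounding the degree of the final state}\label{app:degree}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Extend $\psi$ to all $N\times N$ matrices as a polynomial of degree at most $k$. Since $\rho-1\le\gamma/2$, we have $1-r\rho\ge\gamma/2$, so the power series of $\Psi_U$ converges at $\rho W$. Its homogeneous parts are orthogonal, and hence
\[
Z(U)=\E_W\|\psi(UY)\|^2,\qquad Y=m(\rho W).
\]
Let $B=Y^\dagger Y$. Then $B=I+\xi(W)$, where
\[
\xi(z)=\frac{(\rho^2-1)(1-r^2)}{|1+r\rho z|^2}.
\]
Using $\rho^2-1\le9/(16k)$ and $\gamma\ge1/(2k)$, we find on the unit circle that
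\begin{equation}\label{eq:xi}
0\le\xi\le9,\qquad\E_z\,\xi(z)=\frac{(\rho^2-1)(1-r^2)}{1-r^2\rho^2}\le\frac2k .
\end{equation}

Each coordinate of $\psi(X)$ has the form $\sum_{|\lambda|\le k}\Tr(M_\lambda\pi_\lambda(X))$, where $\pi_\lambda$ ranges over the polynomial irreducible representations of $GL_N$, taken unitary on $U(N)$. By Schur orthogonality, this coordinate contributes
\[
\sum_\lambda\frac{\Tr\big(M_\lambda M_\lambda^\dagger\,\pi_\lambda(B)\big)}{\dim\pi_\lambda}
\]
to $\E_U\|\psi(UY)\|^2$. With $I$ in place of $B$, the contributions of all coordinates sum to $1$. The law of $B$ is invariant under conjugation, so $\E\,\pi_\lambda(B)=\kappa_\lambda I$ for some scalar $\kappa_\lambda$. It follows that $\E Z\le\max_{|\lambda|\le k}\kappa_\lambda$.

Evaluate $\kappa_\lambda$ on a highest weight vector. Writing $\Delta_j$ for the leading principal minors and $\lambda_{N+1}=0$, we get
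\[
\kappa_\lambda=\E\prod_j\Delta_j(B)^{\lambda_j-\lambda_{j+1}}\le\E\prod_jB_{jj}^{\lambda_j}\le\E B_{11}^{|\lambda|}\le\E B_{11}^k .
\]
The three steps use Hadamard's inequality, H\"older's inequality and $B\succeq I$. This comparison is a special case of the monotonicity of normalized Schur functions~\cite{sra}.

Given the eigenvalues $z_j$ of $W$, we have $B_{11}=1+\sum_jw_j\xi(z_j)$, with $w$ uniform on the simplex. Write $w_j=\zeta_j/\sum_i\zeta_i$ for independent exponentials $\zeta_j$ of mean one, so that $\E[\zeta_j/N\mid w]=w_j$. By \eqref{eq:xi}, $k\xi/N\le1/2$. Jensen's inequality then gives
\[
\E_wB_{11}^k\le\E_\zeta\exp\Big(\frac kN\sum_j\zeta_j\xi(z_j)\Big)=\prod_j\Big(1-\frac{k\xi(z_j)}N\Big)^{-1}\le\prod_j\Big(1+\frac{2k\xi(z_j)}N\Big).
\]
By Lemma~\ref{lem:rmt}(a) and \eqref{eq:xi}, the expectation of the last product is at most $(1+4/N)^N\le e^4$.
\end{proof}

\end{document}
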